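\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lap}{\bm{\mathcal{L}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bp}{\bm{\phi}}

\title{Group ADMM on Arbitrary Topologies:\\ Bipartite Subgraphs that Preserve the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that every connected network can be split into head and tail workers with at most a logarithmic loss in its spectral gap. Precisely, every graph with $N$ vertices and algebraic connectivity $\lambda$ has a spanning bipartite subgraph with algebraic connectivity $\Omega(\lambda/\log N)$. The bound is $\Omega(\lambda)$ for planar graphs and for graphs excluding any fixed minor. No link is added or reweighted, and the split is found in polynomially many steps. The classical maximum-cut argument only gives a bound quadratic in $\lambda$. As a consequence, \emph{Censored and Quantized Generalized Group ADMM} (CQ-GGADMM) runs on any connected topology within a factor $O(\sqrt{\log N})$ of the worst-case optimal complexity of gossip-based methods. We also prove three bounds that are free of $N$ on every graph. Two groups can retain a quarter of any grounded eigenvalue. Two groups can keep the total effective resistance within a factor of two, which is sharp. Three groups can retain a third of the entire Laplacian quadratic form.
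\end{abstract}

\section{Introduction}

Decentralized learning over wireless links is limited mainly by communication. Group ADMM (GADMM) \cite{gadmm} addresses this by dividing the workers into \emph{heads} and \emph{tails}, so that one group transmits while the other listens. Ben Issaid, Elgabli, Park, Bennis and Debbah \cite{cq} extended it from chains to connected bipartite graphs, added censoring and quantization, and proved that the resulting method, CQ-GGADMM, converges linearly.

A physical network, however, is rarely bipartite. To run the method, one must choose the heads and give up all head--head and tail--tail links. Keeping the network connected is easy, since every spanning tree is bipartite. But the speed of decentralized optimization depends on the spectral gap $\lambda$ of the Laplacian. Let $\Delta$ be the maximum degree, $\chi=\Delta/\lambda$, and $\kappa$ the condition number of the losses. The optimal worst-case complexity of gossip-based methods is $\Theta(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds \cite{scaman,kovalev}. The use of group ADMM on arbitrary topologies thus raises a question about graphs: \emph{how much of the spectral gap survives the best choice of heads and tails?} Three lines of prior work bear on it.

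\paragraph{Cuts and Connectivity}
A maximum cut keeps half of the edges at every vertex \cite{erdos}, and indeed half of every edge cut. For vertex connectivity, an analogous statement was conjectured by Thomassen \cite{thomassen} and is known up to a logarithmic factor \cite{delcourt,gutin}. For the spectral gap, combining a maximum cut with Cheeger's inequalities \cite{mohar} gives $\lambda^2/(32\Delta)$. This may square $\chi$, which cancels the benefit of acceleration. We know of no earlier general bound that is nearly linear in $\lambda$.

\paragraph{ADMM Beyond Bipartite Graphs}
One may update all workers simultaneously \cite{shi}, sweep through the classes of a proper coloring \cite{mota}, or make the graph bipartite by inserting auxiliary nodes \cite{sun}. These approaches change the two-group schedule or the network. The effect of a given topology on ADMM is studied in \cite{shi,franca}.

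\paragraph{Spectral Approximation}
Spectral sparsifiers \cite{bss} reweight edges and need not be bipartite. Heuristic bipartite approximations are used for graph filter banks \cite{zeng}. Our analysis borrows from Cheeger inequalities with adapted edge lengths \cite{bkw} and from the use of metric embeddings to bound eigenvalues \cite{blr}.

Two obstacles make the question non-trivial. First, a maximum cut can really lose a factor $\Omega(\sqrt N)$. Second, no bipartite subgraph of a long odd cycle approximates its Laplacian quadratic form (see Section~\ref{sec:ex} for both). We proceed by assigning a \emph{priority} to each link through a convex program, and maximizing the total priority of the retained links. The dual of this program is a Poincar\'e inequality for the Jaccard distance, which we prove by embedding that distance into Hilbert space. The contributions are as follows.
\begin{itemize}
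\item Every graph has a grouping that retains an $\Omega(1/\log N)$ fraction of its spectral gap, and a constant fraction if it excludes a fixed minor (\textbf{Theorem~\ref{thm:main}}). \textbf{Algorithm~\ref{alg}} finds such a grouping.
\item On every graph, the loss is an absolute constant for grounded eigenvalues and for effective resistances. With a third group, it is an absolute constant for the whole Laplacian (\textbf{Theorem~\ref{thm:const}}).
\item With this grouping, CQ-GGADMM gains a digit of accuracy every $O(\sqrt{\kappa\chi\log N})$ iterations on any connected network, and every $O(\sqrt{\kappa\chi})$ iterations on planar ones (\textbf{Theorem~\ref{thm:admm}}).
\end{itemize}
We do not determine whether the logarithm in Theorem~\ref{thm:main} is necessary.

Section~\ref{sec:form} states the grouping problem, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:an} presents the guarantees, and Section~\ref{sec:ex} examines their tightness. All proofs are in the appendices.

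\section{Problem Formulation}\label{sec:form}

A set $\V$ of $N\ge2$ workers communicates over an undirected graph $\G=(\V,\E)$ in order to solve
\begin{align}
\textbf{(P1)}\quad \bt^\star:=\arg\min_{\bt\in\mathbb{R}^d}\sum_{v\in\V}f_v(\bt).
\end{align}

\noindent\textbf{Assumption 1.} The graph $\G$ is connected.

A \emph{grouping} is a map $\sigma:\V\to\{\text{head},\text{tail}\}$. It retains the set $\E_\sigma$ of links joining a head to a tail, and defines the bipartite graph $\G_\sigma=(\V,\E_\sigma)$.

The existence results allow link weights $w_e>0$ and worker masses $m_v>0$, which $\G_\sigma$ inherits unchanged. For $y\in\mathbb{R}^\V$, let
\begin{align}
Q(y)&=\sum_{e=uv\in\E}w_e(y_u-y_v)^2=y^T\Lap y,\\
\Var(y)&=\min_{c\in\mathbb{R}}\sum_{v\in\V}m_v(y_v-c)^2 .
\end{align}
Define $Q_\sigma$ and $\Lap_\sigma$ in the same way from $\E_\sigma$. The \emph{spectral gap} $\lambda(\G)$ is the minimum of $Q(y)/\Var(y)$ over non-constant $y$. In the \emph{unit case} $w\equiv1$, $m\equiv1$, it is the algebraic connectivity. When the masses are the weighted degrees, it is the gap of the random walk. The grouping problem is
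\begin{align}
\textbf{(P2)}\quad \max_\sigma\ \lambda(\G_\sigma).
\end{align}

Given $\sigma$, let $\mathcal{N}_v$ be the set of neighbors of $v$ in $\G_\sigma$, and let $d_v=|\mathcal{N}_v|$. CQ-GGADMM \cite{cq} starts from zero, and its iteration $k+1$ has three steps.
\begin{itemize}
\item[$(1)$] Each head $v$ computes the minimizer $\bt_v^{k+1}$ of
\begin{align}\label{eq:primal}
f_v(\bt)+\Big\langle\bt,\bm{\alpha}_v^k-\rho\sum_{u\in\mathcal{N}_v}\hat{\bt}_u^{k}\Big\rangle+\frac{\rho d_v}{2}\|\bt\|^2 .
\end{align}
\item[$(2)$] Each tail does the same with $\hat{\bt}_u^{k+1}$ in place of $\hat{\bt}_u^{k}$.
\item[$(3)$] Each worker sets
\begin{align}\label{eq:dual}
\bm{\alpha}_v^{k+1}=\bm{\alpha}_v^k+\rho\sum_{u\in\mathcal{N}_v}\big(\hat{\bt}_v^{k+1}-\hat{\bt}_u^{k+1}\big).
\end{align}
\end{itemize}
Here $\hat{\bt}_v^k$ is the copy of $\bt_v^k$ that the neighbors hold after quantization and censoring.

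\section{Spectral Worker Grouping}\label{sec:alg}

For $S\subset\V$, let $m(S)$ be its mass and $\partial S$ the set of links with exactly one end in $S$. Call $S$ \emph{light} if $0<m(S)\le m(\V)/2$. A \emph{priority vector} is an element $a$ of the box $\mathcal{A}=\prod_{e}[0,w_e/2]$, and we write $a(F)=\sum_{e\in F}a_e$.

For a level $x\ge0$, the \emph{deficit} of $S$ is
\begin{align}\label{eq:deficit}
D_S(a,x)=x\,m(S)+\sum_{e:\,e\cap S\ne\emptyset}\frac{a_e^2}{w_e}-a(\partial S).
\end{align}
It is convex in $a$ and does not involve the grouping. The quadratic term charges for every link of a route, so it favors short routes over long ones with the same cut capacity. Let $x^\star$ be the largest $x$ for which some $a\in\mathcal{A}$ satisfies
\begin{align}\label{eq:cert}
D_S(a,x)\le0\quad\text{for all light }S,
\end{align}
and let $a^\star$ be such a vector for $x=x^\star$.

\emph{Flipping} $S$ means moving each of its workers to the other group. This increases the retained priority $a(\E_\sigma)$ by
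\begin{align}\label{eq:gain}
\Gamma_S(a,\sigma)=a(\partial S\setminus\E_\sigma)-a(\partial S\cap\E_\sigma).
\end{align}

We will show that any grouping maximizing $a^\star(\E_\sigma)$ is good. This is not yet an efficient method, since \eqref{eq:cert} has exponentially many constraints and maximum cut is NP-hard. Algorithm~\ref{alg} avoids both problems by examining only the level sets of the current slowest mode. One of these sets is always either profitable to flip or a violated constraint. The algorithm uses only the topology, and is run once before training.

\begin{algorithm}[t]
\caption{Spectral Worker Grouping (unit case)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\G=(\V,\E)$
\FOR{$x=4N,\,2N,\,N,\,N/2,\dots$}
\STATE $a=0$; every worker is a head
\FOR{$j=0,1,\dots,\lceil 8|\E|^2/x^2+2|\E|/x\rceil$}
\STATE \textbf{if} $\lambda(\G_\sigma)\ge x/8$, \textbf{return} $\sigma$
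\STATE \textbf{compute} $y$ satisfying \eqref{eq:median} from an eigenvector of $\Lap_\sigma$
\STATE \textbf{choose} a non-empty set $S=\{v:y_v^2>t\}$, $t\ge0$, maximizing $D_S(a,x)+\Gamma_S(a,\sigma)$
\IF{$\Gamma_S(a,\sigma)\ge x/4$}
\STATE \textbf{flip} $S$
\ELSE
\STATE \textbf{replace} $a$ by the projection of $a-\frac{x}{4|\E|}\nabla_aD_S(a,x)$ onto $\mathcal{A}$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:an}

Throughout, Assumption 1 holds and $c$ denotes a positive absolute constant. The first lemma converts priorities into a spectral gap, without the squaring of Cheeger's inequality.

\begin{lemma}\label{lem:level}
Let $a\in\mathcal{A}$, $x\ge0$, and let $\sigma$ be a grouping. If $y\ge0$ has light support, then some non-empty set $S=\{v:y_v^2>t\}$, $t\ge0$, satisfies
\begin{align}\label{eq:level}
\frac{D_S(a,x)+\Gamma_S(a,\sigma)}{m(S)}\ge x-\frac{4Q_\sigma(y)}{\sum_vm_vy_v^2}.
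\end{align}
Consequently, every $\sigma$ maximizing $a^\star(\E_\sigma)$ has $\lambda(\G_\sigma)\ge x^\star/4$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:level}.
\end{proof}

The second lemma shows that good priorities always exist.

\begin{lemma}\label{lem:cert}
We have $x^\star\ge c\,\lambda(\G)/\log N$. If $\G$ has no $K_h$ minor, then also $x^\star\ge c\,\lambda(\G)/h^4$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

Together, they give the main result.

\begin{theorem}\label{thm:main}
For any weights and masses,
\begin{enumerate}
\item[$(i)$] there is a grouping $\sigma$ with
\begin{align}
\lambda(\G_\sigma)\ge\frac{c}{\log N}\,\lambda(\G);
\end{align}
\item[$(ii)$] if $\G$ has no $K_h$ minor, there is a grouping with $\lambda(\G_\sigma)\ge c\,\lambda(\G)/h^4$.
\end{enumerate}
In the unit case, Algorithm~\ref{alg} returns a grouping with these guarantees after a number of iterations polynomial in $N$.
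\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Next, we give three settings in which the loss is constant on every graph. For a non-empty set $R\subsetneq\V$ of anchors, the \emph{grounded eigenvalue} $\lambda_R(\G)$ is the minimum of $Q(y)/\sum_vm_vy_v^2$ over non-zero $y$ vanishing on $R$. It governs consensus towards a value held by the anchors. The pseudoinverse $\Lap^\dagger$ encodes the effective resistances, whose sum over all pairs of workers is $N\operatorname{tr}\Lap^\dagger$.

\begin{theorem}\label{thm:const}
For any weights and masses, the following hold.
\begin{enumerate}
\item[$(i)$] For every anchor set $R$, any grouping of $R$ extends to a grouping $\sigma$ of $\V$ with
\begin{align}
\lambda_R(\G_\sigma)\ge\tfrac14\,\lambda_R(\G).
\end{align}
\item[$(ii)$] Draw a spanning tree with probability proportional to the product of its weights, and let $\sigma$ be a proper two-coloring of it. Then
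\begin{align}
\mathbb{E}\big[\Lap_\sigma^\dagger\big]\preceq2\,\Lap^\dagger.
\end{align}
In particular, some connected $\G_\sigma$ has at most twice the total effective resistance of $\G$.
\item[$(iii)$] For every integer $q\ge3$, the workers can be split into $q$ groups so that the Laplacian $\Lap'$ of the links between different groups satisfies
\begin{align}
\big(1-\tfrac2q\big)\Lap\preceq\Lap'\preceq\Lap .
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

Finally, we return to \textbf{(P1)} in the unit case, under two further assumptions.

\noindent\textbf{Assumption 2.} Each $f_v$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

\noindent\textbf{Assumption 3.} For some $C_0$ and $\psi\in(0,1)$, we have $\mathbb{E}\|\bt_v^k-\hat{\bt}_v^k\|^2\le4C_0^2\psi^{2k}$ for all $v$ and $k$.

Assumption 3 is the error bound derived in \cite{cq}. There, $\psi$ is the larger of the decay factors of the censoring threshold and of the quantization step, both of which the user chooses.

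\begin{theorem}\label{thm:admm}
Suppose Assumptions 1--3 hold. Let $\sigma$ be the output of Algorithm~\ref{alg}, and set
\begin{align}
\rho=\sqrt{\frac{\mu L}{\Delta\,\lambda(\G_\sigma)}},\qquad
K=\Bigg\lceil24\sqrt{\frac{\kappa\Delta}{\lambda(\G_\sigma)}}\Bigg\rceil .
\end{align}
If $\psi^K\le2/3$, then CQ-GGADMM on $\G_\sigma$ satisfies
\begin{align}
\mathbb{E}\|\bt_v^k-\bt^\star\|^2\le C\,(4/9)^{k/K}
\end{align}
for all $v$ and $k$, where $C$ does not depend on $k$. With $\chi=\Delta/\lambda(\G)$, we have $K=O(\sqrt{\kappa\chi\log N})$ in general, and $K=O(h^2\sqrt{\kappa\chi})$ if $\G$ has no $K_h$ minor.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:admm}. The new ingredient is Theorem~\ref{thm:main}. The passage from a gap to a rate uses the usual ADMM Lyapunov function with a cross term, and is included for completeness.
\end{proof}

\section{Examples}\label{sec:ex}

We examine the tightness of the results analytically. Weights and masses are unit unless stated otherwise.

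\subsection{Maximum Cuts Can Be Poor}
Let $\ell\ge2$ be even and $n=\ell^2$. Take two copies of $K_{n,n}$, with a vertex $u$ in the first and a vertex $v$ in the second. Join $u$ to $v$ by an edge and by two paths of length $\ell$. The distances from $u$ sum to at most $12n$, so $\lambda(\G)\ge1/(12n)$ by \eqref{eq:dist}.

The edge $uv$ is the only edge lying on both odd cycles, so the unique maximum cut is $\G-uv$. On that graph, take $y$ equal to $0$ and $1$ on the two copies and linear on the paths. This gives $\lambda(\G-uv)\le2/(n\ell)$. Retaining as many links as possible therefore loses a factor $\Omega(\sqrt N)$.

\subsection{Odd Cycles}
For an odd cycle, every connected $\G_\sigma$ is a path. This has four consequences.
\begin{itemize}
\item The ratio of the gaps is $1/(4\cos^2(\pi/2N))$, so no general factor above $1/4$ is possible in Theorem~\ref{thm:main}.
\item With one anchor, and nearly all the mass at a vertex farthest from it, the best ratio of grounded eigenvalues tends to $1/2$. Hence Theorem~\ref{thm:const}$(i)$ is within a factor of two of optimal.
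\item The trace of $\Lap^\dagger$ is $(N^2-1)/12$ for the cycle and $(N^2-1)/6$ for the path. Hence Theorem~\ref{thm:const}$(ii)$ is sharp for every odd $N\ge3$.
\item A function that is linear along the path has $Q_\sigma(y)=Q(y)/N$. Hence three is the least number of groups for which Theorem~\ref{thm:const}$(iii)$ can hold with a positive constant.
\end{itemize}

\subsection{Hypercubes}
The hypercube with $N=2^k$ vertices has $\lambda=2$. Averaging \eqref{eq:cert} over its $2k$ facets, as in \eqref{eq:dualineq}, gives $x^\star\le1/(2k)$. The logarithm in Lemma~\ref{lem:cert} is therefore necessary. The hypercube is itself bipartite, so this limits the method and gives no obstruction for \textbf{(P2)}.

\section{Conclusions}

The bipartite structure required by group ADMM can be imposed on any connected network at the cost of a logarithmic factor in the spectral gap, and of its square root in the iteration bound. The cost is constant for networks excluding a fixed minor. It is also constant on all networks for grounded eigenvalues, for effective resistances, and for three groups. It remains open whether two groups can always retain a constant fraction of the spectral gap.

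\section{Appendices}

\subsection{Basic inequalities and cited results}

Applying the definition of $\lambda(\G)$ to each coordinate shows that vectors $Y_v$ in a Hilbert space satisfy
\begin{align}\label{eq:poincare}
\sum_{e=uv}w_e\|Y_u-Y_v\|^2\ge\frac{\lambda(\G)}{2m(\V)}\sum_{u,v}m_um_v\|Y_u-Y_v\|^2,
\end{align}
where the last sum is over ordered pairs.

In the unit case, the Cauchy--Schwarz inequality along a shortest path gives $(y_v-y_u)^2\le\operatorname{dist}(u,v)Q(y)$. Hence, for any $u$,
\begin{align}\label{eq:dist}
\lambda(\G)\ge\Big(\sum_v\operatorname{dist}(u,v)\Big)^{-1}\ge N^{-2}.
\end{align}

For every grouping, there is $y\ge0$ with light support such that
\begin{align}\label{eq:median}
Q_\sigma(y)\le\lambda(\G_\sigma)\sum_vm_vy_v^2 .
\end{align}
Indeed, take a minimizer $z$ of $Q_\sigma/\Var$, shifted so that $0$ is a weighted median. Its positive and negative parts $z_\pm$ have supports of mass at most $m(\V)/2$. Moreover, $Q_\sigma(z_+)+Q_\sigma(z_-)\le Q_\sigma(z)$ and $\sum_vm_vz_v^2\ge\Var(z)$. So one of the non-zero parts satisfies \eqref{eq:median}.

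We use two results from metric geometry. Both extend to pseudometrics by identifying points at distance zero.

\noindent\textbf{Fact 1} (Chang, Naor and Ren \cite{cnr}). Every $N$-point subset of $L_1$ embeds into Hilbert space with bi-Lipschitz distortion $O(\sqrt{\log N})$.

\noindent\textbf{Fact 2} (Klein, Plotkin and Rao \cite{kpr}; Fakcharoenphol and Talwar \cite{ft}). There is $\beta=O(h^2)$ with the following property. Consider the shortest-path metric of a graph with no $K_h$ minor and with arbitrary edge lengths. For every $r>0$, there is a random partition into clusters of diameter at most $r$ such that each ball of radius $r/\beta$ lies in a single cluster with probability at least $1/2$.

\subsection{Proof of Lemma \ref{lem:level}}\label{app:level}

Adding \eqref{eq:deficit} and \eqref{eq:gain}, we get
\begin{align}
D_S+\Gamma_S=x\,m(S)+\sum_{e\cap S\ne\emptyset}\frac{a_e^2}{w_e}-2a(\partial S\cap\E_\sigma).
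\end{align}
Let $S_t=\{v:y_v^2>t\}$, and let $\bar y_e=\max\{y_u,y_v\}$ for $e=uv$. Integrating over $t\ge0$ gives
\begin{align}\label{eq:coarea}
\nonumber\int_0^\infty(D_{S_t}+\Gamma_{S_t})\,dt
&=x\sum_vm_vy_v^2+\sum_{e\in\E}\frac{a_e^2\bar y_e^2}{w_e}\\
&\quad-2\sum_{e=uv\in\E_\sigma}a_e|y_u^2-y_v^2| .
\end{align}
For each link,
\begin{align}
\nonumber 2a_e|y_u^2-y_v^2|&\le4a_e\bar y_e|y_u-y_v|\\
&\le\frac{a_e^2\bar y_e^2}{w_e}+4w_e(y_u-y_v)^2 .
\end{align}
Thus \eqref{eq:coarea} is at least $x\sum_vm_vy_v^2-4Q_\sigma(y)$. Since $\int_0^\infty m(S_t)\,dt=\sum_vm_vy_v^2$, some non-empty $S_t$ satisfies \eqref{eq:level}.

If $\sigma$ maximizes $a^\star(\E_\sigma)$, then $\Gamma_S(a^\star,\sigma)\le0$ for all $S$. Also, $D_S(a^\star,x^\star)\le0$ for all light $S$. Applying \eqref{eq:level} to the vector in \eqref{eq:median} gives $0\ge x^\star-4\lambda(\G_\sigma)$.

\subsection{Proof of Lemma \ref{lem:cert}}\label{app:cert}

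\emph{Step 1: duality.} Fix $x>x^\star$. Then $\min_{a\in\mathcal{A}}\max_SD_S(a,x)>0$, where $S$ ranges over the light sets. Each $D_S$ is convex and continuous in $a$, and $\mathcal{A}$ is compact and convex. By the minimax theorem, there is a random light set $S$ with $\mathbb{E}[D_S(a,x)]>0$ for all $a\in\mathcal{A}$. Define
\begin{align*}
p_v&=\Pr[v\in S],\\
p_{uv}&=\Pr[u\in S\text{ or }v\in S],\\
\delta_{uv}&=\Pr[\text{$S$ separates $u$ from $v$}],
\end{align*}
and let $P=\sum_vm_vp_v=\mathbb{E}[m(S)]>0$. Let $J_{uv}=\delta_{uv}/p_{uv}\in[0,1]$ be the Jaccard distance, with $J_{uv}=0$ if $p_{uv}=0$. We have
\begin{align}
\mathbb{E}[D_S(a,x)]=xP+\sum_{e=uv}\Big(\frac{a_e^2p_{uv}}{w_e}-a_e\delta_{uv}\Big).
\end{align}
This is minimized by $a_e=w_eJ_{uv}/2$, which lies in $\mathcal{A}$. Therefore
\begin{align}\label{eq:dualineq}
xP>\frac14\sum_{e=uv}w_e\,p_{uv}J_{uv}^2 .
\end{align}

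\emph{Step 2: many pairs are far apart.} Call a pair \emph{far} if $J_{uv}\ge1/4$, and write $M=m(\V)$. Since $S$ is light,
\begin{align}
\sum_{u,v}m_um_v\delta_{uv}=2\,\mathbb{E}\big[m(S)(M-m(S))\big]\ge MP .
\end{align}
A pair that is not far has $\delta_{uv}\le(p_u+p_v)/4$. Such pairs contribute at most $MP/2$ to this sum. As $p_{uv}\ge\delta_{uv}$, we obtain
\begin{align}\label{eq:far}
\sum_{(u,v)\text{ far}}m_um_v\,p_{uv}\ge MP/2 .
\end{align}

\emph{Step 3: embedding the Jaccard distance.} We construct vectors $\zeta_v$ in a Hilbert space such that
\begin{align}\label{eq:zeta}
\begin{aligned}
\|\zeta_u-\zeta_v\|&\le B\,J_{uv}&&\text{for }uv\in\E,\\
\|\zeta_u-\zeta_v\|&\ge1&&\text{for far pairs}.
\end{aligned}
\end{align}

We use the min-hash representation of $J$ \cite{broder,charikar}. Draw independent copies $S_1,S_2,\dots$ of $S$. Let $i_v$ be the first index with $v\in S_{i_v}$, and $i_v=\infty$ if there is none. Looking at the first copy that contains $u$ or $v$ shows that $\Pr[i_u\ne i_v]=J_{uv}$. Mapping $v$ to half the indicator vector of $i_v$ therefore realizes $J$ in $L_1$. By Fact 1 and rescaling, \eqref{eq:zeta} holds with $B=O(\sqrt{\log N})$.

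If $\G$ has no $K_h$ minor, we use Rao's construction \cite{rao} instead. Let $\varrho$ be the shortest-path pseudometric with edge lengths $J_{uv}$. By the triangle inequality for $J$, we have $\varrho\ge J$, with equality on edges. Apply Fact 2 with $r=1/5$, and give each cluster an independent uniform sign. Let $\mathcal{C}(v)$ be the cluster of $v$ and $s_v$ its sign. Define the random variable
\begin{align}
\zeta_v=s_v\min\big\{1,\ 5\beta\,\varrho\big(v,\V\setminus\mathcal{C}(v)\big)\big\},
\end{align}
viewed as an element of $L_2$. Whether or not $u$ and $v$ share a cluster, $|\zeta_u-\zeta_v|\le10\beta\varrho(u,v)$. A far pair never shares a cluster, so
\begin{align}
\mathbb{E}(\zeta_u-\zeta_v)^2=\mathbb{E}\zeta_u^2+\mathbb{E}\zeta_v^2\ge\tfrac12+\tfrac12 .
\end{align}
Thus \eqref{eq:zeta} holds with $B=10\beta=O(h^2)$.

\emph{Step 4: a test function.} The Gaussian kernel is positive semidefinite, so there are unit vectors $\Phi_v$ with $\langle\Phi_u,\Phi_v\rangle=\exp(-\|\zeta_u-\zeta_v\|^2/2)$. By \eqref{eq:zeta}, $\|\Phi_u-\Phi_v\|^2$ is at most $B^2J_{uv}^2$ on edges, and at least $2(1-e^{-1/2})>3/4$ on far pairs. Set $Y_v=\sqrt{p_v}\,\Phi_v$. Then
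\begin{align}
\|Y_u-Y_v\|^2=(\sqrt{p_u}-\sqrt{p_v})^2+\sqrt{p_up_v}\,\|\Phi_u-\Phi_v\|^2 .
\end{align}
If $p_{uv}=0$, this vanishes. Otherwise,
\begin{align}
(\sqrt{p_u}-\sqrt{p_v})^2\le\frac{(p_u-p_v)^2}{p_u+p_v}\le\frac{\delta_{uv}^2}{p_{uv}}=p_{uv}J_{uv}^2,
\end{align}
and $\sqrt{p_up_v}\le p_{uv}$. Hence, on every edge,
\begin{align}\label{eq:up}
\|Y_u-Y_v\|^2\le(1+B^2)\,p_{uv}J_{uv}^2 .
\end{align}
On every far pair,
\begin{align}\label{eq:low}
\|Y_u-Y_v\|^2\ge\tfrac34\big(p_u+p_v-\sqrt{p_up_v}\big)\ge\tfrac38\,p_{uv}.
\end{align}
Combining \eqref{eq:dualineq}, \eqref{eq:up}, \eqref{eq:poincare}, \eqref{eq:low} and \eqref{eq:far}, in this order, gives
\begin{align}
4(1+B^2)\,xP>\frac{\lambda(\G)}{2M}\cdot\frac38\cdot\frac{MP}{2}.
\end{align}
This holds for every $x>x^\star$. So $x^\star\ge3\lambda(\G)/(128(1+B^2))$, and the two values of $B$ give the two claims.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

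Parts $(i)$ and $(ii)$ follow from Lemmas~\ref{lem:level} and~\ref{lem:cert}. To analyze Algorithm~\ref{alg}, we show that the inner loop returns whenever $x\le x^\star$.

Suppose that $\lambda(\G_\sigma)<x/8$. By \eqref{eq:level} and \eqref{eq:median}, the chosen set $S$ is light and satisfies $D_S+\Gamma_S\ge x/2$. So if $S$ is not flipped, then $D_S(a,x)\ge x/4$. Since $D_S(a^\star,x)\le0$, convexity gives
\begin{align}
\langle\nabla_aD_S(a,x),\,a-a^\star\rangle\ge x/4 .
\end{align}
Every entry of this gradient lies in $[-1,1]$. With $\eta=x/(4|\E|)$, the projected step therefore decreases $\|a-a^\star\|^2$ by at least
\begin{align}
\frac{\eta x}{2}-\eta^2|\E|=\frac{x^2}{16|\E|}.
\end{align}
Initially $\|a-a^\star\|^2\le|\E|/4$. Hence the number $W$ of priority updates is at most $4|\E|^2/x^2$.

The quantity $a(\E_\sigma)$ stays in $[0,|\E|/2]$. A flip raises it by at least $x/4$, and a priority update lowers it by at most $\eta|\E|=x/4$. So there are at most $W+2|\E|/x$ flips. The total number of moves is at most $8|\E|^2/x^2+2|\E|/x$, and the loop returns before it is exhausted.

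By Lemma~\ref{lem:level}, $x^\star\le4\lambda(\G)\le4N$. The algorithm therefore stops at some $x\ge x^\star/2$, and its output has $\lambda(\G_\sigma)\ge x^\star/16$. Finally, Lemma~\ref{lem:cert} and \eqref{eq:dist} give $x^\star\ge c/(N^2\log N)$, so the number of iterations is polynomial in $N$.

\subsection{Proof of Theorem \ref{thm:const}}\label{app:const}

\emph{Part $(i)$.} Write $\lambda_R=\lambda_R(\G)$. On each component of $\G-R$, take the positive first eigenvector of the grounded Laplacian, and extend by zero on $R$. This gives a function $z$ with $z_v>0$ and $(\Lap z)_v\ge\lambda_Rm_vz_v$ for all $v\notin R$.

Links inside $R$ play no role and are ignored. Write every other link as $e=uv$ with $z_u\ge z_v$, and set
\begin{align}
t_e=z_v/z_u\in[0,1],\qquad b_e=w_e(1-t_e).
\end{align}
Let $\sigma$ maximize $b(\E_\sigma)$ among the extensions of the given grouping of $R$. Flipping a set $S\subset\V\setminus R$ cannot help, so $b(\partial S\setminus\E_\sigma)\le b(\partial S\cap\E_\sigma)$.

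Let $y$ vanish on $R$. We may assume $y\ge0$, since $Q_\sigma(|y|)\le Q_\sigma(y)$. Integrating the last inequality over the level sets of $y^2$ gives
\begin{align}\label{eq:dom}
\sum_{e\notin\E_\sigma}b_e|y_u^2-y_v^2|\le\sum_{e\in\E_\sigma}b_e|y_u^2-y_v^2| .
\end{align}
Multiply $(\Lap z)_v\ge\lambda_Rm_vz_v$ by $y_v^2/z_v$ and sum over $v\notin R$. Reading $y_v^2/t_e$ as zero when $v\in R$, we get
\begin{align}\label{eq:hardy}
\nonumber\lambda_R\sum_vm_vy_v^2&\le\sum_{e}b_e\Big(y_u^2-\frac{y_v^2}{t_e}\Big)\\
&\le\sum_{e\in\E_\sigma}b_e\Big(y_u^2-\frac{y_v^2}{t_e}+|y_u^2-y_v^2|\Big).
\end{align}
In the second line, we bounded the term of each discarded link by $b_e|y_u^2-y_v^2|$ and used \eqref{eq:dom}.

Consider one summand of \eqref{eq:hardy}, with $t=t_e$. If $v\in R$, it equals $2w_e(y_u-y_v)^2$. If $v\notin R$ and $y_u\le y_v$, it is non-positive. Otherwise, it equals $w_e$ times
\begin{align}
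\nonumber&(1-t)\Big(2y_u^2-\frac{1+t}{t}\,y_v^2\Big)\\
&\quad=2(1+t)(y_u-y_v)^2-\frac{\big(2ty_u-(1+t)y_v\big)^2}{t}.
\end{align}
In every case it is at most $4w_e(y_u-y_v)^2$. Hence $\lambda_R\sum_vm_vy_v^2\le4Q_\sigma(y)$.

\emph{Part $(ii)$.} Let $w(F)$ be the product of the weights in a forest $F$, and let $\tau(\G)$ be the sum of $w(F)$ over spanning trees. For $y\perp\bm{1}$ and a spanning forest $F$ with two components, let $y(F)$ be the sum of $y$ over either component. Then
\begin{align}\label{eq:kirch}
\tau(\G)\;y^T\Lap^\dagger y=\sum_Fw(F)\,y(F)^2 .
\end{align}
When $y$ is a difference of two coordinate vectors, this is Kirchhoff's formula for the effective resistance \cite{lp}. These vectors determine a quadratic form on $\bm{1}^\perp$, so \eqref{eq:kirch} holds in general.

Identify each grouping with its global flip. A spanning tree lies in exactly one $\G_\sigma$, so $\sigma$ is drawn with probability $\tau(\G_\sigma)/\tau(\G)$. A spanning forest with two components lies in $\G_\sigma$ for exactly two $\sigma$. Applying \eqref{eq:kirch} to each connected $\G_\sigma$, we obtain
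\begin{align}
\nonumber\mathbb{E}\big[y^T\Lap_\sigma^\dagger y\big]
&=\frac1{\tau(\G)}\sum_{\sigma:\,\tau(\G_\sigma)>0}\ \sum_{F\subset\G_\sigma}w(F)\,y(F)^2\\
&\le2\,y^T\Lap^\dagger y .
\end{align}
All the matrices involved annihilate $\bm{1}$, which proves the claim.

\emph{Part $(iii)$.} We read the inequality off the Hessian at a minimizer, a device that also underlies \v{S}ver\'ak's inequalities for Hessians \cite{sverak}.

Fix $0<\gamma<1-2/q$. Choose a continuous, even, $1$-periodic function $\omega:\mathbb{R}\to[0,1]$ that vanishes within distance $1/q$ of the integers and has mean larger than $\gamma$. Let $U$ be the even function with $U(0)=0$ and $U''=\omega-\gamma$. Since $U''$ is periodic with positive mean, $U(t)\to\infty$ as $|t|\to\infty$.

As $\G$ is connected, the function
\begin{align}
g\ \mapsto\sum_{e=uv}w_e\,U(g_u-g_v)
\end{align}
is coercive modulo constants. So it has a minimizer $g\in\mathbb{R}^\V$. Its Hessian there is positive semidefinite, which means that
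\begin{align}\label{eq:hess}
\sum_{e=uv}w_e\,\omega(g_u-g_v)(y_u-y_v)^2\ge\gamma\,Q(y)\quad\text{for all }y.
\end{align}
Put $v$ in group $\lfloor qg_v\rfloor\bmod q$. If $u$ and $v$ share a group, then $g_u-g_v$ is within $1/q$ of an integer, so $\omega(g_u-g_v)=0$. Since $\omega\le1$, \eqref{eq:hess} gives $\Lap'\succeq\gamma\Lap$. There are finitely many partitions, so one of them works for a sequence $\gamma\uparrow1-2/q$. The bound $\Lap'\preceq\Lap$ is immediate.

\subsection{Proof of Theorem \ref{thm:admm}}\label{app:admm}

Write $\lambda_\sigma=\lambda(\G_\sigma)$ and $\chi_\sigma=\Delta/\lambda_\sigma\ge1/2$. Stack the workers' vectors as rows, and use the Frobenius inner product. Let $\bm{\Pi}$ be the projection onto $\bm{1}^\perp$. Let $\bm{C}$ be the adjacency matrix of $\G_\sigma$ with the rows of the tails set to zero.

By \eqref{eq:dual}, $\bm{\alpha}^k=\rho\Lap_\sigma\bp^k$, where $\bp^0=\bm{0}$ and $\bp^{k+1}=\bp^k+\bm{\Pi}\hat{\bt}^{k+1}$. The \emph{state} consists of $\bp^k$ and the tail rows of $\hat{\bt}^k$. Call an iteration \emph{exact} if $\hat{\bt}=\bt$. The gradients at $\bt^\star$ sum to zero and $\G_\sigma$ is connected. So the exact iteration has a fixed state, in which $\bt_v=\bt^\star$ and $\bm{\alpha}_v=-\nabla f_v(\bt^\star)$.

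\emph{Step 1: exact iterations are non-expansive.} Consider two exact runs from arbitrary states. In Steps 1 and 2, let $\bt^k$, $\bp^k$ and $\bm{g}^k$ denote the differences between their iterates and between their gradients. From \eqref{eq:primal} and \eqref{eq:dual},
\begin{align}\label{eq:opt}
\bm{g}^{k+1}+\rho\Lap_\sigma\bp^{k+1}+\rho\,\bm{C}(\bt^{k+1}-\bt^k)=\bm{0}.
\end{align}
Define $V^k=X^k+Z^k$, where
\begin{align}
X^k=\rho\langle\bp^k,\Lap_\sigma\bp^k\rangle,\qquad Z^k=\rho\sum_{v\text{ tail}}d_v\|\bt_v^k\|^2 .
\end{align}
Then $\sqrt{V^k}$ is a norm of the difference between the two states. Taking the inner product of \eqref{eq:opt} with $2\bt^{k+1}$ and expanding gives
\begin{align}
V^{k+1}=V^k-2\langle\bm{g}^{k+1},\bt^{k+1}\rangle-\rho\sum_{uv\in\E_\sigma}\|\bt_u^{k+1}-\bt_v^k\|^2,
\end{align}
where $u$ is the head of each link. Thus $V^k$ is non-increasing. By Assumption 2, $\langle\bm{g}^k,\bt^k\rangle$ is at least $\mu\|\bt^k\|^2$ and at least $\|\bm{g}^k\|^2/L$. Hence
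\begin{align}\label{eq:diss}
\sum_{k\ge1}\|\bt^k\|^2\le\frac{V^0}{2\mu},\qquad\sum_{k\ge1}\|\bm{g}^k\|^2\le\frac{LV^0}{2}.
\end{align}

\emph{Step 2: $K$ exact iterations contract.} Let $H^k=2\rho\langle\bm{C}\bt^k,\bp^k\rangle$. We have $\rho\|\bm{C}\bt^k\|^2\le\Delta Z^k$ and $\rho\lambda_\sigma\|\bp^k\|^2\le X^k$, so $|H^k|\le\sqrt{\chi_\sigma}\,V^k$. Taking the inner product of \eqref{eq:opt} with $2\bp^{k+1}$ gives
\begin{align}
\nonumber 2X^{k+1}&=-2\langle\bm{g}^{k+1},\bp^{k+1}\rangle+H^k-H^{k+1}\\
&\quad+2\rho\langle\bm{C}\bt^k,\bm{\Pi}\bt^{k+1}\rangle .
\end{align}
Applying Young's inequality to the two inner products,
\begin{align}
X^{k+1}\le\frac{\|\bm{g}^{k+1}\|^2}{\rho\lambda_\sigma}+H^k-H^{k+1}+Z^k+\rho\Delta\|\bt^{k+1}\|^2 .
\end{align}
Add $Z^{k+1}$ to both sides and sum over $0\le k<K$. Using $Z^0\le V^0$, $Z^k\le\rho\Delta\|\bt^k\|^2$ and \eqref{eq:diss}, we obtain
\begin{align}
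KV^K\le\Big(\frac{L}{2\rho\lambda_\sigma}+2\sqrt{\chi_\sigma}+1+\frac{3\rho\Delta}{2\mu}\Big)V^0 .
\end{align}
For the chosen $\rho$, both $L/(\rho\lambda_\sigma)$ and $\rho\Delta/\mu$ equal $\sqrt{\kappa\chi_\sigma}$. The bracket is then at most $6\sqrt{\kappa\chi_\sigma}$, so $V^K\le V^0/4$.

\emph{Step 3: censoring and quantization.} Return to the actual iterates, and let $\epsilon_k=\max_v\|\bt_v^k-\hat{\bt}_v^k\|$. Compare iteration $k$ with an exact iteration from the same state. The heads compute the same models. By strong convexity of \eqref{eq:primal}, each tail's model differs by at most $\epsilon_k$. So every $\hat{\bt}_v^k$ differs by at most $2\epsilon_k$, and the new states are at distance at most $C_1\epsilon_k$, where $C_1=\sqrt{20\rho|\E|}$.

Let $r_k$ be the distance from the actual state to the fixed state. Steps 1 and 2 give $r_{k+1}\le r_k+C_1\epsilon_{k+1}$ and
\begin{align}
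r_{k+K}\le\frac{r_k}{2}+C_1\sum_{j=1}^K\epsilon_{k+j}.
\end{align}
By Assumption 3, $(\mathbb{E}\epsilon_k^2)^{1/2}\le2C_0\sqrt N\,(2/3)^{k/K}$. Minkowski's inequality and induction then give $(\mathbb{E}r_k^2)^{1/2}\le C_2(2/3)^{k/K}$, with $C_2$ independent of $k$. By \eqref{eq:diss} and the comparison above,
\begin{align}
\|\bt_v^{k+1}-\bt^\star\|\le r_k/\sqrt{2\mu}+\epsilon_{k+1},
\end{align}
which proves the error bound. The bounds on $K$ follow from Theorem~\ref{thm:main}.

\end{document}
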